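# The Price of Infeasible Comparators in Online Learning with Varying Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutkosky (2020) showed that time-varying convex constraints cost nothing in Euclidean online linear optimization, provided that the comparator satisfies them. We determine how far this proviso can be relaxed. We let a comparator in the unit ball lie up to $\delta\le 1/100$ outside each constraint set, and charge it the loss of its projection. For every dimension $d\ge3$, we find the minimax regret up to universal constants in terms of $d$, $\delta$, the horizon $T$, and the Hausdorff path-length $H$ of the sets.

For fixed $\delta$ and $d\ge T+3$, the regret is linear for arbitrary sets. It is $\Theta(\sqrt T\log T)$ for any fixed $H>0$, and also for nested sets. The nested lower bound persists for strongly convex quadratic losses. For linear losses, these rates already hold in dimension $O(\log T)$ if the learner sees the sets only through polynomially many projections. Finally, if each set is given by $m$ linear inequalities, the regret in high dimension is $\sqrt T+\min\{\delta T,\sqrt{mT}\}$ up to factors $m^{o(1)}\operatorname{polylog}T$.

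## 1. Online Learning and Varying Constraints

In online linear optimization, a learner repeatedly picks a point $w_t$, sees a vector $g_t$, and pays $\langle g_t,w_t\rangle$. After $T$ rounds its total loss is compared with that of a fixed point $u$. If $u$ and the $g_t$ have norm at most one, gradient descent keeps the difference at $O(\sqrt T)$ in every dimension (Zinkevich, 2003).

The parameter-free, dynamic and strongly-adaptive algorithm of Cutkosky (2020) rests on a reduction that allows the domain to change. A convex set $V_t$ is announced before round $t$, and the learner must play in it. Extending a construction of Cutkosky & Orabona (2018), the reduction preserves the regret bound of an unconstrained learner against comparators that lie in $V_t$ at every time $t$.

For a fixed comparator this condition is severe. A single slight violation disqualifies it, and the sets may have no common point at all. The reduction itself suggests a remedy. It repairs the learner's proposals using the projection $\Pi_t$ onto $V_t$, and we can treat the comparator in the same way. This gives the *projected regret*

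$$R_T(u)=\sum_{t=1}^T\langle g_t,\,w_t-\Pi_t(u)\rangle .$$

The benchmark is a fixed target passed through the current constraints, such as a stock level clipped to each day's capacity. It is a continuous counterpart of the ranking benchmark for sleeping experts, which plays the most preferred available action (Kleinberg et al., 2010).

Suppose that $u$ is within distance $\delta$ of every $V_t$, and that the sets move a total Hausdorff distance of at most $H$. The methods of Cutkosky (2020) readily give two bounds. Paying for each violation gives $O(\sqrt T+\delta T)$. Applying the path-length bound to the sequence $\Pi_t(u)$ gives $\tilde O(T^{3/4})$ for fixed $\delta$ and $H$, since that sequence can have length of order $\sqrt{\delta HT}$.

Our main result is the exact order of the minimax regret. Let $d\ge3$, $\delta\le1/100$ and $n=\min\{T,\ d\ln(1/\delta)\}$. Up to universal constants, the answer is

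$$\sqrt T+\begin{cases}\sqrt{\delta HT}\,\Big(1+\ln\dfrac{\delta n}{H}\Big)&\text{if }0<H\le\delta n,\\[2mm] \delta\sqrt{nT}&\text{if }H\ge\delta n.\end{cases}$$

For nested sets $V_1\supseteq V_2\supseteq\cdots$, with no bound on their movement, it is

$$\sqrt T\,(1+\delta\ln n).$$

Thus for arbitrary sets in high dimension, every violation must be paid for. For slowly moving sets the square-root rate survives, but it loses a full logarithm. This loss occurs even when the sets are nested and announced in advance, and all the loss vectors lie on one line.

We also examine three ways in which one might hope to escape these lower bounds.

- **Low dimension.** A learner that sees the sets through $Q$ projections faces the infinite-dimensional rate once $d\ge3+18\ln(QT)$. One projection per round attains that rate.
- **Curvature.** Strongly convex losses allow $O(\log T)$ regret against feasible comparators. For nested sets and $d\ge T+3$, projected regret remains $\Omega(\delta\sqrt T\log T)$.
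- **Simple sets.** If each set is given by $m$ linear inequalities, regret $\tilde O(\sqrt{mT})$ is possible in every dimension, by an inefficient learner. The exponent of $m$ cannot be improved.

We know of no earlier minimax bounds for this benchmark. Work on nested feasible sets, such as Sarkar & Chakrabartty (2026), studies the trade-off between regret and movement cost. An $O(\sqrt{dT})$ upper bound for our problem follows from general theory for Lipschitz classes (Rakhlin et al., 2015). The rate $\sqrt T\log T$ is familiar from nonparametric classes at the critical entropy exponent (Rakhlin & Sridharan, 2014). Our main construction shows that projections onto one slowly shrinking convex set can realize such a class.

The upper bounds assemble known tools. The square-root dependence of a projection on its set is classical (Moreau, 1977). Averaging over piecewise constant comparators appears in Luo & Schapire (2015) and Wang et al. (2026a). Running a learner on a doubled ball behind the constraint reduction is an idea of Wang et al. (2026b). We also use chaining (Cesa-Bianchi & Lugosi, 1999; Gaillard & Gerchinovitz, 2015) and the addition of iterates (Cutkosky, 2019).

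## 2. Setting, Notation, and General Strategy

Norms are Euclidean unless marked otherwise. We write $B$ for the unit ball of $\mathbb R^d$ and $e_d$ for the last basis vector. In round $t$, the learner receives a nonempty closed convex set $V_t$, plays $w_t\in V_t$, and then receives $g_t\in B$. A point $u\in B$ is *$\delta$-feasible* if $\operatorname{dist}(u,V_t)\le\delta$ for all $t$. The path-length of the sets is

$$H_T=\sum_{t<T}d_{\mathrm H}(V_t,V_{t+1}),$$

where $d_{\mathrm H}$ is the Hausdorff distance.

The *minimax regret* over a class of set sequences is the infimum over learners of the supremum of $\mathbb E R_T(u)$. The supremum ranges over sequences in the class, loss sequences, and $\delta$-feasible $u$, all fixed in advance. Our lower bounds allow randomized learners with integrable plays. Our upper bounds use deterministic learners, and extend to convex Lipschitz losses by linearization. Constants in $O$, $\Omega$ and $\Theta$ are universal in all formal statements.

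For $n\ge1$ and $h\in[0,\infty]$, define

$$\Phi(n,h)=\int_0^1\min\Big\{\sqrt n,\frac{\sqrt h}{x}\Big\}\,dx .$$

This equals $\sqrt h\,(1+\frac12\ln\frac nh)$ for $0<h\le n$, and $\sqrt n$ for $h\ge n$. The integral shows that changing $n$ by a constant factor changes $\Phi$ by at most a constant factor.

We use the constraint reduction in the following form, and include its short proof.

**Theorem 1** (Cutkosky, 2020, Theorem 2). *Let $z_t\in\mathbb R^d$ and $w_t=\Pi_t(z_t)$. From $z_t,w_t,g_t$ one can compute $\hat g_t$ such that $\|\hat g_t\|\le\|g_t\|$ and*

$$\langle g_t,w_t-v\rangle\le\langle\hat g_t,z_t-v\rangle\qquad\text{for all }v\in V_t.$$

*Proof.* If $\langle g_t,z_t-w_t\rangle\ge0$, take $\hat g_t=g_t$. Otherwise let $\nu$ be the unit vector along $z_t-w_t$, and take $\hat g_t=g_t-\langle g_t,\nu\rangle\nu$. Then

$$\langle\hat g_t,z_t-v\rangle=\langle g_t,w_t-v\rangle-\langle g_t,\nu\rangle\langle\nu,w_t-v\rangle .$$

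Here $\langle g_t,\nu\rangle<0$ and $\langle\nu,w_t-v\rangle\ge0$. □

Throughout, $\epsilon_1,\dots,\epsilon_T$ are independent uniform signs. We need three standard facts.

**(F1)** Suppose that each of $M$ experts proposes a vector of norm at most $\rho$ before every round. Exponential weights has regret at most $\rho\sqrt{2T\ln M}$ against each expert (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). By clipping the proposals, it suffices that the expert we compare with obeys the norm bound.

**(F2)** $\mathbb E|\sum_t\epsilon_tx_t|\ge\|x\|/\sqrt2$ (Szarek, 1976). Taking $g_t=-\epsilon_te_d$ and a constant set $V_t\supseteq B$ gives the classical lower bound $\sqrt{T/2}$.

**(F3)** For $0<\eta\le1$, the unit ball and unit sphere of $\mathbb R^k$ have $\eta$-nets of size at most $(3/\eta)^k$. The sphere also has an $\eta$-separated subset of size at least $\eta^{-(k-1)}$. Indeed, a maximal such subset is a net, and deleting one coordinate turns it into a net of the unit ball of $\mathbb R^{k-1}$.

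### 2.1. Overview of Approach

In the lower bounds, each $g_t$ is a fixed multiple of $\epsilon_te_d$. If the sets do not depend on the signs, every learner has expected loss zero. It then suffices to find, for each sign sequence, a comparator whose projections have last coordinates correlated with the signs. Averaging yields a fixed hard instance.

Section 3 shows that we can prescribe these last coordinates for exponentially many comparators at once. Moving a projection by $r$ requires moving the set by only about $r^2/\delta$. Slowly moving sets can therefore produce Hölder-$\frac12$ paths, which gain a multiple of $\sqrt T$ at each of logarithmically many time scales.

Section 4 proves the converse: projections onto slowly moving sets have small quadratic variation, and such paths can be tracked. Section 5 combines the two directions. Sections 6 and 7 treat oracles, curvature and polyhedra.

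## 3. Steering Projections

We begin with a simple example. It shows that for arbitrary sets, the difficulty does not come from choosing Euclidean projection as the repair rule.

**Proposition 2.** *Let $d\ge T+2$ and $0<\delta\le1/100$. There are polytopes $V_1,\dots,V_T\subset B$ with the following property. For every learner, there are losses and a $\delta$-feasible $u$ such that*

$$\mathbb E\sum_t\langle g_t,w_t-v_t\rangle\ge\frac{\delta T}2$$

*for all sequences $v_t\in V_t$ with $\|v_t-u\|\le1/64$.*

*Proof.* By (F3), choose unit vectors $a_\sigma\perp e_d$, indexed by $\sigma\in\{\pm1\}^T$, with pairwise inner products at most $7/8$. Set

$$V_t=\operatorname{conv}\{a_\sigma/2+\delta\sigma_te_d:\ \sigma\in\{\pm1\}^T\},\qquad g_t=-\epsilon_te_d,\qquad u=a_\epsilon/2 .$$

Suppose that $v_t$ puts total weight $\alpha$ on the vertices with $\sigma\ne\epsilon$. Then $\langle u-v_t,a_\epsilon\rangle\ge\alpha/16$, so $\alpha\le1/4$. Hence $\langle g_t,v_t\rangle\le-\delta(1-2\alpha)\le-\delta/2$. For some $\epsilon$, the learner's expected total loss is nonnegative. □

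Any $\kappa$-Lipschitz retraction onto $V_t$ moves $u$ by at most $(1+\kappa)\delta$. The proposition therefore applies to every such rule once $\delta\le1/(64(1+\kappa))$.

This example moves a projection by moving a vertex, so the set travels as far as the projection does. To do better, we keep one half-space for each position that the projection will ever take, and slowly adjust their offsets to select which one is active.

Fix $0<\delta\le1/100$, $0<h<\infty$ and $0<\theta\le1/2$. Let $A$ be a finite set of unit vectors orthogonal to $e_d$. Assign to each $a\in A$ a function $f_a:[T]\to[-\theta,\theta]$ satisfying

$$|f_a(t)-f_a(s)|^2\le\frac{h|t-s|}{4T}. \tag{1}$$

Put $\lambda=\delta h/(4T)$. Let $\rho_t=\delta/2+\lambda t$ if $h\le1$, and $\rho_t=\delta/2$ otherwise. In both cases $\delta/2\le\rho_t\le\delta$. Define the unit vectors

$$\nu(a,y)=-\sqrt{1-y^2}\,a+y\,e_d,\qquad \nu_{a,s}=\nu(a,f_a(s)),$$

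and the sets

$$V_t=\big\{x\in B:\ \langle x-a,\nu_{a,s}\rangle\ge\rho_t-\lambda|t-s|\ \text{ for all }a\in A,\ s\in[T]\big\}. \tag{2}$$

**Theorem 3.** *Suppose that distinct points of $A$ are at distance at least $5\theta\sqrt\delta$. Then:*

1. *$H_T\le\delta h$, and the sets are nested if $h\le1$.*
2. *Every $V_t$ contains all $x\in B$ with $\max_{a\in A}\langle x,a\rangle\le1/3$.*
3. *$\Pi_t(a)=a+\rho_t\nu_{a,t}$ for all $a\in A$. In particular, $a$ is $\delta$-feasible and $\langle e_d,\Pi_t(a)\rangle=\rho_tf_a(t)$.*

*Proof.* The constraint indexed by $(a,s)$ reads $\langle x,-\nu_{a,s}\rangle\le b_t$, where

$$b_t=\sqrt{1-f_a(s)^2}-\rho_t+\lambda|t-s|\ \ge\ \frac{\sqrt3}2-\delta\ >\ \frac56 .$$

If $x\in B$ and $\langle x,a\rangle\le1/3$, then $\langle x,-\nu_{a,s}\rangle\le1/3+1/2$. This proves the second claim.

Since $|b_{t+1}-b_t|\le2\lambda$ and both offsets exceed $1/2$, dividing either of $V_t,V_{t+1}$ by $1+4\lambda$ maps it into the other. Thus $d_{\mathrm H}(V_t,V_{t+1})\le4\lambda$, and $H_T\le\delta h$. If $h\le1$, then $b_{t+1}\le b_t$, so the sets are nested.

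For the third claim, let $p=a+\rho_t\nu_{a,t}$. This is the projection of $a$ onto the half-space indexed by $(a,t)$, which contains $V_t$. It therefore suffices to show that $p\in V_t$. First, $\|p\|^2\le1-\sqrt3\rho_t+\rho_t^2\le1$. Next, for $|y|,|y'|\le1/2$,

$$\|\nu(a,y)-\nu(a',y')\|\le\|a-a'\|+\tfrac2{\sqrt3}|y-y'|. \tag{3}$$

For a constraint $(a,s)$, equations (1) and (3) give

$$\langle p-a,\nu_{a,s}\rangle=\rho_t-\frac{\rho_t}2\|\nu_{a,t}-\nu_{a,s}\|^2\ge\rho_t-\lambda|t-s| .$$

For a constraint $(a',s)$ with $a'\ne a$, write $D=\|a-a'\|$. By (3), $\|\nu_{a,t}-\nu_{a',s}\|\le D+3\theta$. Therefore

$$\begin{aligned}\langle p-a',\nu_{a',s}\rangle&=\sqrt{1-f_{a'}(s)^2}\,\frac{D^2}2+\rho_t-\frac{\rho_t}2\|\nu_{a,t}-\nu_{a',s}\|^2\\&\ge\rho_t+0.43D^2-\delta(D^2+9\theta^2)\ \ge\ \rho_t .\end{aligned}$$

The last step uses $\delta\le0.01$ and $9\delta\theta^2\le0.36D^2$. □

We pair these sets with the losses

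$$g_t=-\frac{\delta}{2\rho_t}\,\epsilon_te_d,\qquad\text{for which}\qquad -\sum_t\langle g_t,\Pi_t(a)\rangle=\frac\delta2\sum_t\epsilon_tf_a(t). \tag{4}$$

It remains to choose the functions. We use sums of tents, as in the classical description of Hölder classes (Ciesielski, 1960).

**Lemma 4.** *For integers $1\le N\le T$ and any $h>0$, there is a family $\mathcal F$ of at most $2^N$ functions $[T]\to[-\frac12,\frac12]$, each satisfying (1), such that*

$$\mathbb E\max_{f\in\mathcal F}\sum_t\epsilon_tf(t)\ge\frac{\sqrt T}{960}\big(\Phi(N,h)-1\big).$$

*Proof.* Replacing $h$ by $\min\{h,N\}$ leaves $\Phi(N,h)$ unchanged, so assume $h\le N$. Let $k=\lceil h\rceil$, and let $J\ge0$ be the largest integer with $k(2^{J+1}-1)\le N$.

For each $j=0,\dots,J$, take $k2^j$ disjoint intervals in $[T]$ of length

$$\ell_j=\Big\lfloor\frac T{k2^j}\Big\rfloor\ge\frac T{2k2^j}.$$

Let $\Lambda_{j,i}$ vanish outside the $i$th interval and equal $\min\{r,\ell_j+1-r\}/\ell_j$ at its $r$th point. Its values lie in $[0,1]$ and sum to at least $\ell_j/4$, so $\|\Lambda_{j,i}\|\ge\sqrt{\ell_j}/4$. For each choice of the at most $N$ signs $\sigma_{j,i}$, put

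$$F_\sigma=\sum_{j=0}^J2^{-j/2}\sum_i\sigma_{j,i}\Lambda_{j,i},\qquad f_\sigma=\frac1{40}\sqrt{\frac hk}\,F_\sigma .$$

Since $\sum_{j\ge0}2^{-j/2}<3.5$, we have $|f_\sigma|\le1/2$. The inner sum at level $j$ changes by at most $2/\ell_j$ per round. Write $y=2k|t-s|/T$ and split the levels according to whether $2^jy\le1$. Summing the two geometric series gives

$$|F_\sigma(t)-F_\sigma(s)|\le2\sum_j2^{-j/2}\min\{1,2^jy\}\le14\sqrt y\le20\sqrt{\frac{k|t-s|}T}.$$

This proves (1).

The signs can be optimized separately, so (F2) gives

$$\mathbb E\max_\sigma\sum_t\epsilon_tf_\sigma(t)\ge\frac1{40}\sqrt{\frac hk}\sum_{j=0}^J2^{-j/2}\,k2^j\,\frac{\sqrt{\ell_j}}{4\sqrt2}\ge\frac{(J+1)\sqrt{hT}}{320}.$$

Finally,

$$\Phi(N,h)=\sqrt h\Big(1+\frac12\ln\frac Nk\Big)+\frac{\sqrt h}2\ln\frac kh .$$

We have $N/k<2^{J+2}$. The last term is at most $\sqrt h/2$ when $h\ge1$, and at most $1$ when $h<1$. Hence $\Phi(N,h)\le3(J+1)\sqrt h+1$. □

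## 4. Tracking Projections

We now show that projections cannot be rougher than the paths just constructed. Call the sets *$(\delta,h)$-slow* if $H_T\le\delta h$, or if they are nested and $h=1$. Such sets are also $(2\delta,h)$-slow.

**Lemma 5.** *Suppose that the sets are $(\delta,h)$-slow and $u$ is $\delta$-feasible. Then for all $t_0<\dots<t_s$,*

$$\sum_{i=1}^s\|\Pi_{t_i}(u)-\Pi_{t_{i-1}}(u)\|^2\le2\delta^2h .$$

*Proof.* Let $p,p'$ be the projections of $u$ onto two of the sets, $V$ and $V'$, and let $\Delta=d_{\mathrm H}(V,V')$. Some $v\in V$ is within $\Delta$ of $p'$, and $\langle u-p,v-p\rangle\le0$. Thus $\langle u-p,p'-p\rangle\le\delta\Delta$. Adding the symmetric inequality gives $\|p-p'\|^2\le2\delta\Delta$. The triangle inequality for $d_{\mathrm H}$ then bounds the sum by $2\delta H_T$.

If $V'\subseteq V$, then $\|p'-p\|^2\le\|p'-u\|^2-\|p-u\|^2$. For nested sets, the sum telescopes to at most $\delta^2$. □

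Let $\mathcal A$ be a deterministic learner on $2B$ whose regret, for loss vectors in $B$, is at most

$$C_{\mathcal A}\sqrt{T(1+s)} \tag{5}$$

against every sequence in $2B$ that changes at most $s$ times, for all $s$. We take $C_{\mathcal A}\ge1$. The algorithm Ader of Zhang et al. (2018) has regret $O(\sqrt{T(1+P)})$ on $2B$ against all sequences of path-length $P$. It therefore satisfies (5) with a universal constant.

Regret is affine in the comparator. We exploit this by writing a rough path as an average of switching sequences, giving little weight to those that switch often.

**Lemma 6.** *Let $\delta\le1/3$, let the sets be $(\delta,h)$-slow, and let $u$ be $\delta$-feasible. For each integer $J\ge0$, there is a sequence $q_t$ with $\|q_t-\Pi_t(u)\|\le\delta2^{-J}$ against which $\mathcal A$ has regret at most*

$$C_{\mathcal A}\sqrt T\,\big(1+6J\delta\sqrt h\big).$$

*The point $q_t$ depends only on $u,\delta,J$ and $V_1,\dots,V_t$. We read $J\sqrt h$ as zero when $J=0$.*

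*Proof.* Put $p_t=\Pi_t(u)$, $r_j=\delta2^{-j}$ and $q^0_t=u$. For $j\ge1$, start from $q^j_1=p_1$. Keep $q^j_t=q^j_{t-1}$ unless $\|p_t-q^j_{t-1}\|>r_j$, in which case set $q^j_t=p_t$.

Then $\|q^j_t-p_t\|\le r_j$ for all $j\ge0$. By Lemma 5, $q^j$ changes at most $2h4^j$ times. Consequently the sequence

$$v^j_t=u+\frac{q^j_t-q^{j-1}_t}{3r_j}$$

lies in $2B$ and changes at most $3h4^j$ times. Since $\sum_{j\ge1}3r_j\le1$, the identity

$$q_t^J=\Big(1-\sum_{j=1}^J3r_j\Big)u+\sum_{j=1}^J3r_jv^j_t$$

is a convex combination. Take $q_t=q^J_t$. Averaging (5) bounds the regret by $C_{\mathcal A}\sqrt T\,(1+\sum_{j=1}^J3r_j\sqrt{3h4^j})$. Each term of this sum is at most $6\delta\sqrt h$. □

**Theorem 7.** *Run $\mathcal A$ behind the reduction of Theorem 1. This uses one projection per round and needs no knowledge of $\delta$ or $h$. Whenever $\delta\le1/3$, the sets are $(\delta,h)$-slow and $u$ is $\delta$-feasible,*

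$$R_T(u)=O\Big(C_{\mathcal A}\sqrt T\,\big(1+\delta\,\Phi(T,h)\big)\Big).$$

*Proof.* Apply Theorem 1 with $v=\Pi_t(u)$, and then Lemma 6. For every $J$,

$$R_T(u)\le C_{\mathcal A}\sqrt T\,(1+6J\delta\sqrt h)+\delta2^{-J}T .$$

Choose $J=\max\{0,\lceil\frac12\log_2(T/h)\rceil\}$, or let $J\to\infty$ if $h=0$. □

The algorithm of Cutkosky (2020, Theorem 7) satisfies (5) on every interval, with $C_{\mathcal A}$ polylogarithmic in $T$. With that choice, the same proof applies to every interval, with $\delta$ and $h$ measured on that interval alone.

## 5. Main Result

In finite dimension, the lower bound can use only as many time scales as there is room to encode on the sphere. The upper bound can stop at the same scale, and handle finer ones by covering the ball of comparators.

**Theorem 8.** *Let $d\ge3$, $T\ge1$, $0<\delta\le1/100$ and $H\in[0,\infty]$. Put $n=\min\{T,d\ln(1/\delta)\}$. The minimax regret over sequences with $H_T\le H$ is*

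$$\Theta\Big(\sqrt T\,\big(1+\delta\,\Phi(n,H/\delta)\big)\Big).$$

*Over nested sequences, it is $\Theta\big(\sqrt T\,(1+\delta\ln n)\big)$. Both lower bounds hold for subsets of $B$ that are all announced before the first round.*

*Proof.* Put $h=H/\delta$ in the first case and $h=1$ in the second. For $h=0$, the result follows from (F2) and Theorem 7, so assume $h>0$.

*Lower bound.* Let $N=\min\{T,\lfloor\frac d9\ln(1/\delta)\rfloor\}$. Then $N\ge1$ and $N\ge n/18$. By (F3), the unit sphere of $e_d^\perp$ has a $\delta^{1/4}$-separated subset of size at least

$$\delta^{-(d-2)/4}\ge\delta^{-d/12}\ge2^N.$$

Apply Lemma 4 with $N$ and $\min\{h,N\}$, and assign its functions to distinct points of this subset. Since $\delta^{1/4}\ge\frac52\sqrt\delta$, Theorem 3 applies with $\theta=1/2$. It gives sets in the required class that do not depend on $\epsilon$.

Use the losses (4), and choose the best $a\in A$ for each sign sequence. The average regret is at least

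$$\frac{\delta\sqrt T}{1920}\big(\Phi(N,h)-1\big).$$

The minimax regret is also at least $\sqrt{T/2}$. These two bounds, together with $\Phi(N,h)\ge\Phi(n,h)/\sqrt{18}$, give the claim.

*Upper bound.* If $n=T$, use Theorem 7 with Ader. Otherwise put

$$J=\max\{0,\lceil\tfrac12\log_2(n/h)\rceil\},\qquad J'=J+\lceil\log_2T\rceil,\qquad r_j=\delta2^{-j}.$$

For $J\le j\le J'$, choose an $r_j$-net $\mathcal N_j\subset B$ with $\ln|\mathcal N_j|\le d\ln(3/r_j)\le n(j+2)$.

Given a $\delta$-feasible $u$, let $u_j$ be a nearest point of $\mathcal N_j$. The point $u_J$ is $2\delta$-feasible. Let $q_t$ be the sequence that Lemma 6 assigns to $u_J$ with parameters $2\delta$ and $J$. Then

$$\Pi_t(u)=q_t+\big[\Pi_t(u_J)-q_t\big]+\sum_{j=J+1}^{J'}\big[\Pi_t(u_j)-\Pi_t(u_{j-1})\big]+\xi_t .$$

The first bracket has norm at most $2r_J$. Because projections are nonexpansive, the $j$th bracket in the sum has norm at most $3r_j$, and $\|\xi_t\|\le\delta/T$.

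Each bracket can be computed before playing in round $t$ from one or two net points. Run one copy of (F1) per bracket, with an expert for every choice of those points. Also run Ader on $2B$. Let $z_t$ be the sum of all their outputs, play $\Pi_t(z_t)$, and send $\hat g_t$ to all of them.

By Theorem 1, the regrets add:

$$R_T(u)=O\Big(\sqrt T\,(1+J\delta\sqrt h)+\sum_{j\ge J}r_j\sqrt{Tn(j+2)}\Big).$$

The sum is $O(r_J\sqrt{Tn(J+2)})$. Our choice of $J$ gives

$$r_J\sqrt n\le\delta\sqrt{\min\{h,n\}},\qquad (J+1)\sqrt{\min\{h,n\}}=O(\Phi(n,h)),$$

and $J=0$ when $h\ge n$. This proves the upper bound. □

## 6. Projection Oracles and Curved Losses

The learner in Theorem 8 benefits from low dimension by computing exponentially many projections. The next theorem shows that this is necessary. It combines Theorem 3 with the familiar device of hiding a small spherical cap.

**Theorem 9.** *Let $0<\delta\le1/100$, $Q\ge1$ and $d\ge3+18\ln(QT)$. Suppose that a possibly randomized learner accesses the sets only through a total of at most $Q$ projection queries. Its worst-case regret over sequences with $H_T\le H$ is*

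$$\Omega\Big(\sqrt T\,\big(1+\delta\,\Phi(T,H/\delta)\big)\Big).$$

*Over nested sequences, it is $\Omega(\sqrt T(1+\delta\ln T))$.*

*Proof.* Take $h=\min\{H/\delta,T\}$ or $h=1$, respectively. The case $h=0$ follows from (F2).

Draw $\epsilon$, and let $f$ be a maximizer in Lemma 4 with $N=T$. Independently draw $a$ uniformly from the unit sphere of $e_d^\perp$. Use the sets (2) with $A=\{a\}$, $f_a=f$ and $\theta=1/2$, together with the losses (4).

Consider a reference run with the same losses and random seed, in which every set is $B$. The learner's expected loss in this run is zero, and its queries are independent of $a$.

By the second claim of Theorem 3, a query $z$ receives the same answer in both runs whenever $\langle\Pi_B(z),a\rangle\le1/3$. For fixed $x\in B$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives

$$\Pr\big(\langle x,a\rangle>1/3\big)\le\exp(-(d-1)/18).$$

A union bound over the reference queries shows that the two runs coincide with probability at least $1-1/T$. Their total losses always differ by at most $2T$. The expected regret against $a$ is therefore at least

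$$\frac{\delta\sqrt T}{1920}\big(\Phi(T,h)-1\big)-2 .$$

Fix a pair $(\epsilon,a)$ that attains this average, and combine with the lower bound $\sqrt{T/2}$. □

For $Q\ge T$, Theorem 7 with Ader matches this bound up to a universal constant.

We next consider strongly convex losses, for which projected regret is $\sum_t[\ell_t(w_t)-\ell_t(\Pi_t(u))]$. If $u$ lies in every set, the usual analysis of projected gradient descent gives $O(\log T)$ regret (Hazan et al., 2007). Curvature penalizes comparators that are spread apart. However, Theorem 3 lets us crowd them together if we keep only the finer time scales, and logarithmically many scales remain.

**Theorem 10.** *Let $T$ exceed a universal constant, let $d\ge T+3$, and let $0<\delta\le1/100$. There are nested sets in $B$, with $H_T\le\delta$, on which every learner has worst-case projected regret $\Omega(\delta\sqrt T\ln T)$ for losses $\ell_t(w)=\frac12\|w-y_t\|^2$ with $\|y_t\|\le2$.*

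*Proof.* Apply Lemma 4 with $N=T$ and $h=T^{2/3}$, and multiply its functions by $T^{-1/3}$. The resulting functions satisfy (1) with $h=1$ and are bounded by $\theta=T^{-1/3}/2$. They also satisfy

$$\mathbb E\max_f\sum_t\epsilon_tf(t)\ge\frac{\sqrt T\ln T}{5760}.$$

Fix a unit vector $a_0\perp e_d$ and put $\gamma=10\theta\sqrt\delta\le1/2$. By (F3), there are $2^T$ unit vectors $b\perp a_0,e_d$ at pairwise distance at least $1/2$. Assign the functions to distinct points

$$a=\sqrt{1-\gamma^2}\,a_0+\gamma b .$$

These points are $5\theta\sqrt\delta$-separated, so Theorem 3 applies with $h=1$.

Put $o_t=(1-\rho_t)a_0$. By (3),

$$\|\Pi_t(a)-o_t\|\le\|a-a_0\|+\rho_t\|\nu_{a,t}+a\|\le2\gamma+2\delta\theta\le11\sqrt\delta\,T^{-1/3}.$$

Take $y_t=o_t-g_t$, with $g_t$ from (4). Expanding the squares gives

$$\ell_t(w_t)-\ell_t(\Pi_t(a))\ge\langle g_t,w_t-\Pi_t(a)\rangle-\tfrac12\|\Pi_t(a)-o_t\|^2 .$$

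The average regret against the best $a$ is thus at least $\delta\sqrt T\ln T/11520-61\delta T^{1/3}$. □

By linearization, Theorem 7 matches this bound whenever $\delta\ge1/\ln T$.

## 7. Few Linear Constraints

The hard sets in Theorem 8 use exponentially many inequalities. We now limit each set to $m$ inequalities, and allow the sets to be unbounded and to move freely.

For the lower bound, the comparator stores a codeword and each projection decodes one bit of it. We use the lifted parity-check code (see Guo et al., 2013), together with the linear relaxation of parity used in LP decoding (Feldman et al., 2005). Each bit can be recovered from many disjoint groups of coordinates, which makes changing the decoded value expensive.

**Theorem 11.** *Let $m\ge3$, $T\ge2$ and $0<\delta\le1/100$. Suppose that every $V_t$ is an intersection of at most $m$ half-spaces. In every dimension, the minimax regret is*

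$$O\Big(\sqrt T+\min\big\{\delta T,\ \sqrt{T(m+\ln T)}\,\ln T\big\}\Big).$$

*If $d\ge m/\delta^2$, then for a universal constant $C$ it is*

$$\Omega\Big(\sqrt T+\min\big\{\delta T,\sqrt{mT}\big\}\exp\big(-C\sqrt{\ln m\,\ln\ln m}\big)\Big).$$

*Proof.* We first prove the lower bound. By (F2), it suffices to obtain its second term, and we may assume that $m$ exceeds a universal constant.

*The code.* Let $q\ge4$ be a power of two, and put $X=\mathbb F_q^\ell$ and $L=q^\ell$. Let $\mathcal C\subset\mathbb F_2^X$ consist of the words that sum to zero on every affine line.

Over $\mathbb F_q$, these equations are satisfied by every polynomial of total degree at most $q-2$, because $\sum_{\zeta\in\mathbb F_q}\zeta^i=0$ for $0\le i\le q-2$. Distinct such polynomials define distinct functions. Extending the field does not change the rank of a linear system, so

$$K:=\dim\mathcal C\ge\binom{q-2+\ell}{\ell}\ge\frac{L}{(2\ell)^\ell}.$$

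Fix $K$ positions on which the codewords take all $2^K$ patterns.

*The decoder.* Fix one such position $x$. The lines through $x$ partition $X\setminus\{x\}$ into $(L-1)/(q-1)$ groups. For every $c\in\mathcal C$, each group has parity $c_x$.

Introduce variables $z\in[0,1]^X$. Compute the parity of each group by a chain of $q-2$ relaxed XOR gates. A gate with inputs $\alpha,\alpha'$ and output $\omega$ imposes the four linear inequalities

$$|\alpha-\alpha'|\le\omega\le\min\{\alpha+\alpha',\ 2-\alpha-\alpha'\}.$$

Let all chains end in the same variable $y$, and call the other outputs auxiliary. This defines a polytope with at most $6L$ inequalities, in which every variable lies in $[0,1]$. Each codeword $c$ gives a feasible Boolean point with $z=c$ and $y=c_x$.

At any feasible point, define the *error* of a variable as its distance from its value at this Boolean point. Checking the four Boolean input pairs shows that a gate's output error is at most the sum of its input errors. Write $\Delta=\|z-c\|_1$. Averaging over the disjoint groups gives

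$$|y-c_x|\le\frac{q-1}{L-1}\,\Delta\le\frac qL\,\Delta .$$

Each chain has fewer than $q$ auxiliary variables, so the auxiliary errors sum to at most $q\Delta$.

*The projection.* Embed the polytope by replacing each variable $v$ with $2v-1$, and then scaling the $z$, $y$ and auxiliary coordinates by

$$\kappa=\frac{\delta}{2\sqrt L},\qquad\beta=\frac\delta{\sqrt{8q}},\qquad\tau=\frac\kappa{\sqrt{2q}},$$

respectively. Let $u_c$ have $z$-coordinates $2\kappa(2c-1)$ and all other coordinates zero. Then $\|u_c\|=\delta$.

Consider the squared distance from $u_c$ to a feasible point. A $z$-variable with error $r$ contributes $\kappa^2(1+2r)^2\ge\kappa^2(1+4r)$. Any other variable with error $r$ contributes its squared scale times $(1-2r)^2\ge1-4r$. Thus the squared distance exceeds that of the Boolean point by at least

$$4\Delta\big(\kappa^2-\beta^2q/L-\tau^2q\big)=0 .$$

The Boolean point is therefore the projection of $u_c$. Its $y$-coordinate is $\beta(2c_x-1)$, and its squared distance from $u_c$ is at most $\kappa^2L+\beta^2+\tau^2L\le\delta^2$.

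*The game.* Take $M=\lfloor\delta^{-2}\rfloor$ copies of the $z$-coordinates, sharing the other coordinates, and identify the $y$-axis with $e_d$. A comparator that stores one codeword in each copy lies in $B$ and carries $MK$ freely chosen bits. To read a bit, impose its decoder on the corresponding copy and leave the other copies unconstrained.

Read each of $N=\min\{T,MK\}$ bits for $\lfloor T/N\rfloor$ rounds, with $g_t=-\epsilon_te_d$. In any remaining rounds, repeat the last set with zero loss. Choose each bit to agree with the sign of $\sum\epsilon_t$ over its rounds. By (F2), the average regret is at least

$$\frac\beta2\sqrt{NT}\ge\frac{\min\{\delta T,\sqrt{KT}\}}{8\sqrt q}.$$

Now put $b=\log_2(m/6)$, $\ell=\lceil\sqrt{b/\log_2b}\,\rceil$ and $q=2^{\lfloor b/\ell\rfloor}$. Then $6L\le m$ and $K\ge(m/6)(4\ell)^{-\ell}$. Both $q$ and $m/K$ are at most $\exp(O(\sqrt{\ln m\ln\ln m}))$. The construction uses at most $(M+1)L+1\le m/\delta^2$ coordinates. This proves the lower bound.

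*Upper bound.* Theorem 7 with $h=\infty$ gives $O(\sqrt T+\delta T)$. For the other bound, let $E_t$ be the span of the constraint normals in round $t$, and let $P_t$ be the orthogonal projection onto $E_t$. The map $\varphi_t=\Pi_t-\mathrm{Id}$ is nonexpansive. It satisfies $\varphi_t(v)=\varphi_t(P_tv)$, since $V_t$ is invariant under translations in $E_t^\perp$.

For each $t$, fix a $1$-net of the unit sphere of $E_t$ with at most $3^m$ points. Given $u$ and $r=2^{-j}$, build an estimate $v$ starting from zero. In round $t$, as long as $\|P_t(u-v)\|>r$, choose a net point $\nu$ with $\langle\nu,u-v\rangle\ge r/2$ and add $r\nu/2$ to $v$.

Each update reduces $\|u-v\|^2$ by at least $r^2/4$, so there are at most $4^{j+1}$ updates in total. Let $v^j_t$ be the estimate after the updates of round $t$. Then $q^j_t=\varphi_t(v^j_t)$ is within $2^{-j}$ of $\varphi_t(u)$. For $j=0$, we can instead take $q^0_t=0$.

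Following Ben-David et al. (2009), regard each possible list of update rounds and net indices as an expert. There are at most $(1+T3^m)^{4^{j+1}}$ lists, and a list determines $q^j_t$ before the play in round $t$.

The difference $q^j_t-q^{j-1}_t$ has norm at most $3\cdot2^{-j}$. Applying (F1) to pairs of lists tracks it with regret $O(\sqrt{T(m+\ln T)})$. Run these learners for $1\le j\le\lceil\frac12\log_2T\rceil$, add Ader to compete with $u$ itself, and pass the sum through Theorem 1. Since $\Pi_t(u)=u+\varphi_t(u)$, the remaining approximation error totals at most $\sqrt T$. □

## 8. Conclusion

The feasibility condition in the varying-constraints theorem of Cutkosky (2020) cannot be removed without cost. For a fixed small violation in high dimension, arbitrary sets force linear regret. Nested sets, and sets with a fixed positive movement budget, cost a factor of order $\log T$. In these regimes the original reduction is optimal, provided that it wraps an optimal dynamic learner on a doubled ball.

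Three questions remain. Can the subpolynomial factor in Theorem 11 be removed? The learner in that theorem is inefficient, and our oracle lower bound does not apply to explicitly listed inequalities, so can $\tilde O(\sqrt{mT})$ be attained in polynomial time, even for one half-space? Finally, what replaces the logarithm for projections in other norms?
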